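# A SHORT PROOF OF THE QUADRATIC ORDER CONDITIONS OF A LOCAL MINIMUM FOR SINGULAR EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems with $C^2$ data, linear in a multidimensional control, with terminal equalities and inequalities. The reference extremal is totally singular, and its control is continuous and stays in the relative interior of one face of a polyhedral control set. For this class we give a short self-contained proof of Dmitruk's necessary and sufficient quadratic order conditions for a Pontryagin and a weak minimum. Necessity follows from one family of symmetric needle variations and Brouwer's theorem. Sufficiency follows by splitting a variation into a compact part and a string of cycles. The Lyusternik condition, previously assumed for boundary controls, is not needed. The same estimates give Dmitruk's sufficient condition for a strong minimum, when the control is a constant boundary point of a smooth strictly convex compact set and the control vector fields are linearly independent.

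**Key words:** singular extremal, Pontryagin minimum, weak minimum, quadratic order conditions, Goh transformation, needle variations.

## 1 Statement of the problem and preliminaries

On a fixed interval $[0,T]$ we are given the system

$$\dot x=f_0(x,t)+F(x,t)u,\qquad x\in R^n,\quad u\in R^k, \tag{1}$$

with absolutely continuous $x$ and bounded measurable $u$. Put $p=(x(0),x(T))$. Problem A is

$$\varphi_0(p)\to\min,\qquad \varphi_i(p)\le0\ \ (i=1,\dots,\nu),\qquad K(p)=0,\qquad u(t)\in U. \tag{2}$$

The functions $f_0,F,\varphi_i,K$ are $C^2$ on open sets, and $U$ is closed and convex with nonempty interior. Fix an admissible pair $(\hat x,\hat u)$. After discarding inactive constraints and shifting the cost, we have $\varphi_i(\hat p)=0$ for $i=0,\dots,\nu$.

Our purpose is to prove the main results of Dmitruk's paper [1], namely its Theorems 7.1, 5.1 and 8.1. They appear below as Theorems 3.1, 3.2 and 7.1, respectively. No result of [1], or of the works on which it rests, is assumed.

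**Assumption 1.** The control $\hat u$ is continuous.

**Assumption 2.** There are a closed convex cone $N$ with nonempty interior, a convex set $D$ and a number $r>0$ such that, for every $t$, the set $D$ contains the closed ball of radius $r$ about $\hat u(t)$ and

$$U=(\hat u(t)+N)\cap D. \tag{3}$$

**Remark 1.1.** In [1], $U$ is the intersection of two sets: a polyhedron, one face of which contains every $\hat u(t)$ in its relative interior, and a convex set containing every $\hat u(t)$ in its interior. This is a special case of (3). The active inequalities of the polyhedron define $N$, and the remaining constraints define $D$. An interior control corresponds to $N=R^k$.

Put $H_2=N\cap(-N)$ and $H_1=H_2^\perp$, and write $v=v_1+v_2$ accordingly. The closed cone $N\cap H_1$ is pointed, so there is a vector $e_0\in H_1$ with

$$|v_1|\le(e_0,v)\qquad\text{for all }v\in N. \tag{4}$$

A *variation* is a pair $w=(z_0,v)\in X=R^n\times L^k_\infty[0,T]$. We write $\|w\|_s=|z_0|+\|v\|_s$ for $s=1,\infty$. The variation generates the solution $x=\hat x+z$ of (1) with control $\hat u+v$ and $z(0)=z_0$. By Gronwall's inequality, under any fixed bound on $\|v\|_\infty$, this solution exists for small $\|w\|_1$, and $z\in C[0,T]$ is a Lipschitz function of $w$ in the norm $\|\cdot\|_1$. Denote

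$$\mathcal U=\{w\mid \hat u(t)+v(t)\in U\text{ a.e.}\},\qquad \mathcal N=\{w\mid v(t)\in N\text{ a.e.}\}\supset\mathcal U.$$

We collect the terminal functions into one map and measure their violation by $\sigma$:

$$\Gamma(w)=(\varphi_0,\dots,\varphi_\nu,K)(p)\in R^d,\qquad \mathcal C=R_-^{\nu+1}\times\{0\},\qquad \sigma(w)=\sum_{i=0}^{\nu}\varphi_i^+(p)+|K(p)|.$$

**Definition 1.1.** A sequence $w_m$ is a *Pontryagin sequence* if $\|w_m\|_1\to0$ and $\sup\|w_m\|_\infty<\infty$. The pair $(\hat x,\hat u)$ is a *$\Pi$-minimum* if no Pontryagin sequence of admissible variations has $\varphi_0(p_m)<0$ for all $m$. The minimum is *strict* if no such sequence of nonzero variations has $\varphi_0(p_m)\le0$ for all $m$. *Weak* and *strong* minima are defined in the same way, using sequences with $\|w_m\|_\infty\to0$ and with $\|z_m\|_\infty\to0$, respectively.

Integrals without limits are over $[0,T]$. The letter $C$ denotes constants, which may depend on the bound for $\|v\|_\infty$. The index of a sequence is often omitted.

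## 2 Multipliers, the critical cone, and the second and third variations

Along $\hat x(t)$ put $A=(f_0+F\hat u)_x$, $B=F$ and $R(z,v)=(F_xz)v$. Given $w$, let

$$\dot{\bar x}=A\bar x+Bv,\qquad \bar x(0)=z_0,\qquad \bar p=(\bar x(0),\bar x(T)).$$

The linearization of $\Gamma$ is $\Gamma'w=(\varphi'(\hat p)\bar p,\,K'(\hat p)\bar p)$. Put $Y=\Gamma'X\subset R^d$ and $\mathcal K=\{w\mid\Gamma'w\in\mathcal C\}$. The *critical cone* is $\mathcal K\cap\mathcal N$.

For any $\lambda=(\alpha,\beta)\in R^d$ define

$$l=\alpha\varphi+\beta K,\qquad \dot\psi=-\psi A,\quad \psi(T)=-l_{x_T},\qquad H=\psi(f_0+Fu).$$

Derivatives of $l$ and $H$ are evaluated on the reference pair. Differentiating $\psi\bar x$ gives

$$(\lambda,\Gamma'w)=(l_{x_0}-\psi(0))z_0-\int\psi Bv\,dt. \tag{5}$$

Let $\Lambda$ be the set of multipliers of the Maximum Principle: $\alpha\ge0$, $|\alpha|+|\beta|=1$, $\psi(0)=l_{x_0}$, and $\hat u(t)$ maximizes $H$ over $U$. By (3) and (5), the last two conditions say that $(\lambda,\Gamma'w)\ge0$ on $\mathcal N$.

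The relation $\dot H=H_t$, also listed in [1], is then automatic. Indeed, $\psi B$ vanishes on $H_2$, and $\hat u(t)-\hat u(s)\in H_2$ by (3), so the control may be frozen when $H$ is differentiated.

**Assumption 3** (total singularity). $\psi B\equiv0$ for every $\lambda\in\Lambda$.

Thus $\Lambda$ is the compact set

$$\Lambda=\{\lambda\in Y^\perp\mid\alpha\ge0,\ |\alpha|+|\beta|=1\}. \tag{6}$$

Following Goh [8], put $y(t)=\int_0^tv\,ds$ and $\xi=\bar x-By$. Then $\dot\xi=A\xi+B_1y$ and $\xi(0)=z_0$, where $B_1=AB-\dot B$. The order of estimation $\gamma$ and an auxiliary norm $\kappa$ are

$$\gamma(w)=|z_0|^2+|y(T)|^2+\int|y|^2dt,\qquad \kappa(w)=|z_0|+|y(T)|+\|y\|_1.$$

They satisfy

$$\|\xi\|_\infty+|\bar p|+|\Gamma'w|\le C\kappa(w),\qquad \kappa(w)\le C\sqrt{\gamma(w)},\qquad \sqrt{\gamma(w)}\le C\|w\|_1. \tag{7}$$

Integrating (4) gives

$$\|v_1\|_1\le(e_0,y(T))\le C\sqrt{\gamma(w)}\qquad\text{for }w\in\mathcal N. \tag{8}$$

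The second variation is

$$\Omega[\lambda](w)=\tfrac12(l''\bar p,\bar p)-\int\Big(\tfrac12(H_{xx}\bar x,\bar x)+(\bar x,H_{xu}v)\Big)dt.$$

By Assumption 1, $B$ and $H_{xu}$ are $C^1$ in $t$. Write $H_{xu}^\top B=S-V$, with $S$ symmetric and $V$ skew-symmetric. Substitute $\bar x=\xi+By$, and integrate $(\xi,H_{xu}v)$ and $(Sy,v)$ by parts. This gives

$$\Omega[\lambda](w)=\omega[\lambda](w)+\int\big((Qy,y)+(Vy,v)\big)dt, \tag{9}$$

where the symmetric matrix $Q$ is determined by

$$(Qy,y)=-\tfrac12(H_{xx}By,By)+(B_1y,H_{xu}y)+\tfrac12(\dot Sy,y).$$

The form $\omega$ consists of a quadratic form in $(z_0,\xi(T),y(T))$ and integrals of terms of the types $(\xi,\xi)$ and $(\xi,y)$ with continuous coefficients. By (7), its bilinear form is bounded by $C\kappa(w)\kappa(w')$.

The essential part of the third variation is

$$\eta[\lambda](w)=\int\mathcal E(y,y,v)\,dt,\qquad \mathcal E(y,y,v)=-\tfrac12H_{xxu}(By,By,v)+(H_{xu}y,R(By,v)).$$

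The coefficients $Q(t)$ and $\mathcal E(t)$ are continuous, and $V(t)$ is $C^1$. All these objects are linear in $\lambda$, and the estimates below are uniform for bounded $\lambda$. We often suppress $[\lambda]$. For $M\subset\Lambda$ we write $\Omega[M]=\sup_{\lambda\in M}\Omega[\lambda]$.

## 3 Conditions for a $\Pi$-minimum and a weak minimum

Let $G_a(\Lambda)$ be the set of $\lambda\in\Lambda$ such that

$$V(t)e=0,\qquad (Q(t)e,e)\ge a|e|^2\qquad\text{for all }t\text{ and all }e\in H_2.$$

These are conditions (23) of [1].

A *cycle* is an absolutely continuous function $\bar y:[0,1]\to R^k$ with $\bar y(0)=\bar y(1)=0$. Its velocity is denoted by $\bar u$. Let $E_a(\Lambda)$ be the set of $\lambda\in G_a(\Lambda)$ such that

$$L[\lambda,t_*](\bar y):=\int_0^1\big((Q(t_*)\bar y,\bar y)+\mathcal E(t_*)(\bar y,\bar y,\bar u)\big)d\tau\ \ge\ a\int_0^1|\bar y|^2d\tau \tag{10}$$

for every $t_*\in[0,T]$ and every cycle with $\bar u(\tau)\in U-\hat u(t_*)$ a.e. Rescaling time with the velocities kept fixed multiplies both sides of (10) by the same factor. Hence $[0,1]$ may be replaced by any interval.

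**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*i) If $(\hat x,\hat u)$ is a $\Pi$-minimum, then $E_0(\Lambda)$ is nonempty and $\Omega[E_0(\Lambda)]\ge0$ on $\mathcal K\cap\mathcal N$.*

*ii) Suppose that for some $a>0$ the set $E_a(\Lambda)$ is nonempty and*

$$\Omega[E_a(\Lambda)]\ge a\gamma\quad\text{on }\mathcal K\cap\mathcal N. \tag{11}$$

*Then there is $c>0$ such that every Pontryagin sequence of nonzero $w_m\in\mathcal U$ satisfies*

$$\liminf\ \sigma(w_m)/\gamma(w_m)\ge c. \tag{12}$$

*In particular, $(\hat x,\hat u)$ is a strict $\Pi$-minimum.*

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

*i) If $(\hat x,\hat u)$ is a weak minimum, then $G_0(\Lambda)$ is nonempty and $\Omega[G_0(\Lambda)]\ge0$ on $\mathcal K\cap\mathcal N$.*

*ii) Suppose that $G_0(\Lambda)$ is nonempty and, for some $a>0$,*

$$\Omega[G_0(\Lambda)]\ge a\gamma\quad\text{on }\mathcal K\cap\mathcal N. \tag{13}$$

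*Then $(\hat x,\hat u)$ is a strict weak minimum.*

*iii) Under the hypothesis of ii), $G_a(\Lambda)$ is nonempty and $\Omega[G_a(\Lambda)]\ge a\gamma$ on $\mathcal K\cap\mathcal N$.*

Assertions i) are proved in Section 5, assertions ii) in Section 6, and assertion iii) in the Appendix.

**Remark 3.1.** For a boundary control, [1] states assertions i) under the Lyusternik condition on the equality constraints. We do not need it, nor do we need $N$ to be polyhedral. The equivalent reformulations of (11) and (13) in [1], and its results on small time intervals, are not considered here.

**Remark 3.2.** These theorems are due to Dmitruk and Milyutin, and [1] refers elsewhere for their proofs. Those proofs rest on the general theory of Levitin, Milyutin and Osmolovskii [2].

- For an interior control, the weak minimum is treated in [3, 4]. The $\Pi$-minimum is treated in [5, 6], through a decoding theorem and theorems on weakening equality constraints. The two parts of [5] alone occupy fifty pages.
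- For a boundary control, [1] refers to the dissertation [7].
- Later accounts cover other ground. The sufficient condition in [9] is for a scalar control, and [10] concerns weak minima without active control constraints.

We know of no shorter proof of Theorem 3.1. The proof below needs neither the abstract theory nor the weakening of equalities. It handles interior and boundary controls, and degenerate and nondegenerate equalities, by the same argument. Our description of [2]–[7] relies on [1] and on published abstracts, so individual steps below may have counterparts there.

**Remark 3.3.** Several ingredients are known.

- The expansion in Lemma 4.1 is Dmitruk's [1, 5], and the vector $w_*$ of Lemma 4.3 occurs in the Appendix of [1].
- Packets of needles combined with a fixed point argument go back to the proof of the Maximum Principle. Higher order versions are in [11, 13], and a related open mapping argument is in [12].
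- Time reversal is a standard way to cancel terms in local controllability [14].
- Splitting off a weak limit comes from the theory of Legendre forms [15]. The argument in the Appendix is of the type used in [16].

The simplification comes from two constructions: the reflected needle of Section 5 and the interpolation of Section 6.2.

## 4 Basic estimates

**Lemma 4.1.** *Along any Pontryagin sequence, $\|y\|_\infty^3\le C\gamma$ and*

$$\Gamma(w)=\Gamma'w+O(\gamma+\sqrt\gamma\,\|v\|_2)=\Gamma'w+o(\sqrt\gamma), \tag{14}$$

$$(\lambda,\Gamma(w))=\Omega[\lambda](w)+\eta[\lambda](w)+o(\gamma)\qquad\text{for }\lambda\in Y^\perp. \tag{15}$$

**Proof.** Since $y(0)=0$, we have $\|y\|_\infty^3\le3\int|y|^2|v|\,dt\le C\gamma$.

The difference $\zeta=z-\bar x$ satisfies

$$\dot\zeta=A\zeta+R(z,v)+O(|z|^2),\qquad \zeta(0)=0.$$

Hence $\|\zeta\|_\infty\le C\|z\|_2(\|z\|_2+\|v\|_2)$. The bracket tends to zero, and $\|z\|_2\le C\sqrt\gamma+C\|\zeta\|_\infty$ by (7). Therefore

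$$\|z\|_2\le C\sqrt\gamma,\qquad \|\zeta\|_\infty\le C(\gamma+\sqrt\gamma\,\|v\|_2)=o(\sqrt\gamma).$$

Taylor's formula for $(\varphi,K)$ now gives (14).

Let $\lambda\in Y^\perp$. By (5), $\psi(0)=l_{x_0}$ and $\psi B=0$. With $\delta p=(z(0),z(T))$ we get

$$l'\delta p=-\int\frac{d}{dt}(\psi z)\,dt=-\int\big(H(x,u,t)-H(\hat x,\hat u,t)-H_xz\big)dt.$$

Expanding $l$ and $H$ to second order in $x$ yields

$$(\lambda,\Gamma(w))=\tfrac12(l''\delta p,\delta p)-\int\Big(\tfrac12(H_{xx}z,z)+(z,H_{xu}v)+\tfrac12H_{xxu}(z,z,v)\Big)dt+o(\gamma).$$

In the terms with $l''$ and $H_{xx}$, replacing $z$ by $\bar x$ costs $o(\gamma)$. In the next term the same replacement leaves

$$-\int(\zeta,H_{xu}v)\,dt=\int(\dot\zeta,H_{xu}y)\,dt+o(\gamma)=\int(R(z,v),H_{xu}y)\,dt+o(\gamma).$$

Here we integrated by parts and used $\|y\|_\infty\to0$. Finally, $\|z-By\|_\infty=\|\xi+\zeta\|_\infty\le C\sqrt\gamma$. So replacing $z$ by $By$ in the two cubic terms costs at most $C\gamma\|v\|_2=o(\gamma)$. This proves (15). ∎

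Let $\Omega(w,w')$ be the symmetric bilinear form of $\Omega$.

**Lemma 4.2.** *For all $w,w'\in X$,*

$$\Big|\Omega(w,w')-\int(Vy,v')\,dt\Big|\le C\kappa(w)\|w'\|_1.$$

*Consequently, $|\Omega(w,w')|\le C\kappa(w)\|w'\|_\infty$ and $|\Omega(w,w')|\le C\|w\|_1\|w'\|_1$.*

**Proof.** The contributions of $\omega$ and $Q$ in (9) obey the stated bound. Since $V$ is skew-symmetric,

$$\int(Vy',v)\,dt=\int(Vy,v')\,dt+(Vy',y)\big|_{t=T}-\int(\dot Vy',y)\,dt,$$

and the last two terms obey it too. ∎

**Lemma 4.3.** *There is a continuous map $W:Y\to\mathcal N$ with $\|W(q)\|_\infty\le C|q|$ and $\Gamma'W(q)\in q+\mathcal C$.*

**Proof.** We first show that $\mathcal K$ meets the interior of $\mathcal N$ in the norm $\|\cdot\|_\infty$. Otherwise some nonzero continuous linear functional is nonnegative on $\mathcal N$ and nonpositive on $\mathcal K$. By the Farkas lemma it has the form $(\lambda,\Gamma'w)$ with $\alpha\ge0$. After normalization $\lambda\in\Lambda$, so the functional is zero by Assumption 3, a contradiction.

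Take $w_*\in\mathcal K\cap\operatorname{int}\mathcal N$ and a linear right inverse $J:Y\to X$ of $\Gamma'$. Put $W(q)=Jq+C_0|q|w_*$ with $C_0$ large. ∎

## 5 Proof of the necessary conditions

**Definition 5.1.** A *needle* is a triple $(t_*,\bar y,h)$, where $t_*\in[0,T]$, $h\in N$, and $\bar y$ is a piecewise linear cycle in $H_2$ whose finitely many velocities satisfy $\hat u(t_*)+\bar u\in\operatorname{int}D$. Its *value* is the following linear function of $\lambda$:

$$c[\lambda]=2L[\lambda,t_*](\bar y)+2\int_0^1\big(\tau(\dot V(t_*)\bar y,\bar u)+(V(t_*)\bar y,h)\big)d\tau.$$

A needle remains a needle when $t_*$ is moved slightly, and its value is continuous in $t_*$.

**Lemma 5.1.** *Let $\lambda\in\Lambda$ and $\delta>0$. If $c[\lambda]\ge0$ for all needles with $|\bar u|\le\delta$, then $\lambda\in G_0(\Lambda)$. If $c[\lambda]\ge0$ for all needles, then $\lambda\in E_0(\Lambda)$.*

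**Proof.** Take $\bar y=\min(\tau,1-\tau)e$ with a small $e\in H_2$. Since $h$ ranges over a cone, $(V(t_*)e,h)\ge0$ for all $h\in N$. The same holds for $-e$, and $N$ spans $R^k$, so $V(t_*)e=0$.

Thus $V$, and hence $\dot V$, vanishes on $H_2$ for all $t$. It follows that $c=2L$ for every needle. On the chosen cycle the cubic term cancels by symmetry, and $L=\frac1{12}(Q(t_*)e,e)$. This proves the first assertion.

Now take any cycle with $\bar u\in U-\hat u(t_*)$. By (4) and $\int_0^1\bar u\,d\tau=0$, it lies in $H_2$. Interpolate it linearly on the uniform grid with $j$ cells, and multiply by $1-1/j$. The velocities of the interpolant are averages of $\bar u$, so the result is the cycle of a needle. As $j\to\infty$, the new velocities tend to $\bar u$ in $L_1$. Hence $L[\lambda,t_*](\bar y)\ge0$. ∎

**Lemma 5.2.** *Let $\bar w\in\mathcal K\cap\mathcal N$ and $c_0[\lambda]=\Omega[\lambda](\bar w)$. Let $(t_j,\bar y_j,h_j)$, $j=1,\dots,s$, be needles with distinct times in $(0,T)$ and with values $c_j[\lambda]$. Suppose that*

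$$\min_{0\le j\le s}c_j[\lambda]<0\qquad\text{for every }\lambda\in\Lambda. \tag{16}$$

*Then for small $\varepsilon>0$ there are $w_\varepsilon\in\mathcal U$ with $K=0$ and $\varphi_i<0$ for $i=0,\dots,\nu$. They satisfy $\|w_\varepsilon\|_1=O(\varepsilon)$ and $\|w_\varepsilon\|_\infty\le\max_j\|\bar u_j\|_\infty+O(\varepsilon)$.*

**Proof.** *Step 1: the variations.* Extend each $\bar y_j$ to $[-1,1]$ as an odd function. Its velocity $\bar u_j$ becomes even and takes no new values.

Let the parameters $\theta\in R_+^{s+1}$ and $q\in Y$ range over bounded sets, and put $\varepsilon_j=\varepsilon\theta_j^{1/3}$. Define $w^c=(0,v^c)$ and $w^h=(0,v^h)$ by

$$v^c(t)=\bar u_j\Big(\frac{t-t_j}{\varepsilon_j}\Big)\ \text{ if }|t-t_j|<\varepsilon_j,\qquad v^h(t)=\varepsilon_jh_j\ \text{ if }0<t-t_j<\varepsilon_j,$$

both being zero elsewhere. Then $y^c=\varepsilon_j\bar y_j((t-t_j)/\varepsilon_j)$ on the $j$-th interval, and $y^c=0$ outside these intervals. Put

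$$w=w^c+w^o,\qquad w^o=w^h+\varepsilon^{3/2}\theta_0^{1/2}\,\bar w+\varepsilon^{7/4}W(q).$$

Every summand lies in $\mathcal N$, and $\|w^o\|_\infty=O(\varepsilon)$. By Definition 5.1 and the continuity of $\hat u$, we have $\hat u+v\in D$ for small $\varepsilon$. Hence $w\in\mathcal U$.

The variation $w$ is continuous in $(\theta,q)$ for the norm $\|\cdot\|_1$, so $\Gamma(w)$ is continuous too. Uniformly in the parameters,

$$\|y^c\|_\infty+\|v^c\|_1=O(\varepsilon),\qquad \kappa(w^c)+\|w^h\|_1=O(\varepsilon^2),\qquad \|w^o\|_1=O(\varepsilon^{3/2}).$$

It follows that $\gamma(w)=O(\varepsilon^3)$ and $\|v\|_2=O(\varepsilon^{1/2})$. Lemma 4.1 applies to any sequence $\varepsilon\to0$ with bounded parameters, so its remainders are uniform as well.

*Step 2: the endpoints.* By (7) and (14),

$$\Gamma(w)=\varepsilon^{7/4}q+g+O(\varepsilon^2), \tag{17}$$

where

$$g=\varepsilon^{3/2}\theta_0^{1/2}\,\Gamma'\bar w+\varepsilon^{7/4}(\Gamma'W(q)-q)\in Y\cap\mathcal C.$$

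Let $\lambda\in Y^\perp$. We have $\omega(w^c)=O(\varepsilon^4)$, and Lemma 4.2 gives

$$\Omega(w^o)=\varepsilon^3\theta_0c_0+o(\varepsilon^3),\qquad \Omega(w^c,w^o)=\int(Vy^c,v^h)\,dt+O(\varepsilon^{7/2}).$$

In the second relation we used $\|v^o-v^h\|_\infty=O(\varepsilon^{3/2})$. Also,

$$|\eta(w)-\eta(w^c)|\le C\|y\|_\infty^2\|v^o\|_1+C\|y^o\|_\infty(\|y\|_\infty+\|y^c\|_\infty)\|v^c\|_1=O(\varepsilon^{7/2}).$$

So (15) becomes

$$(\lambda,\Gamma(w))=\varepsilon^3\theta_0c_0+\int\big[(Qy^c,y^c)+\mathcal E(y^c,y^c,v^c)+2(Vy^c,v^h)+(Vy^c,v^c)\big]dt+o(\varepsilon^3).$$

On the $j$-th interval the first three terms of the integrand contribute

$$2\varepsilon_j^3\Big(L[\lambda,t_j](\bar y_j)+\int_0^1(V(t_j)\bar y_j,h_j)\,d\tau\Big)+o(\varepsilon^3).$$

The fourth term could be of the larger order $\varepsilon^2$. But $(V(t_j)\bar y_j,\bar u_j)$ is odd in $\tau$, so it contributes only

$$\varepsilon_j^2\int_{-1}^1(V(t_j+\varepsilon_j\tau)\bar y_j,\bar u_j)\,d\tau=2\varepsilon_j^3\int_0^1\tau(\dot V(t_j)\bar y_j,\bar u_j)\,d\tau+o(\varepsilon^3).$$

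Identify each linear function $c_j$ on $Y^\perp$ with a vector of $Y^\perp$, and let $\pi$ be the orthogonal projection onto $Y^\perp$. We have proved that

$$\pi\Gamma(w)=\varepsilon^3\sum_{j=0}^s\theta_jc_j+o(\varepsilon^3). \tag{18}$$

*Step 3: the fixed point.* By (6) and (16), no nonzero $\lambda$ is nonnegative on the polyhedral cone $Y+\operatorname{cone}\{c_0,\dots,c_s\}-\mathcal C$. This cone is therefore all of $R^d$.

Let $\mathbf 1\in R^d$ consist of $\nu+1$ ones followed by zeros. Represent the basis vectors of $R^d$ and their negatives as elements of the cone. For $b\in R^d$, combine these representations using the positive and negative parts of the coordinates of $b-\mathbf 1$. This gives continuous functions $\theta(b)\ge0$ and $\mu(b)\in\mathbf 1-\mathcal C$ with

$$\pi b=\sum\theta_j(b)c_j+\pi\mu(b).$$

For $|b|\le1$, form $w$ and $g$ with the parameters $\theta(b)$ and $q=b-\pi b$, and put

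$$\Psi_\varepsilon(b)=\big(\varepsilon^{-7/4}(I-\pi)+\varepsilon^{-3}\pi\big)\big(\Gamma(w)-g+\varepsilon^3\mu(b)\big).$$

This map is continuous. By (17) and (18), $\Psi_\varepsilon(b)\to b$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem applied to $b-\Psi_\varepsilon(b)$ on the unit ball gives a zero of $\Psi_\varepsilon$. At this zero,

$$\Gamma(w)=g-\varepsilon^3\mu\in\mathcal C-\varepsilon^3\mathbf 1,$$

that is, $K=0$ and $\varphi_i\le-\varepsilon^3$ for all $i$. ∎

**Proof of Theorems 3.1 i) and 3.2 i).** Let $(\hat x,\hat u)$ be a $\Pi$-minimum and let $\bar w\in\mathcal K\cap\mathcal N$. Suppose that no $\lambda\in E_0(\Lambda)$ has $\Omega[\lambda](\bar w)\ge0$.

By Lemma 5.1, each $\lambda\in\Lambda$ makes either $c_0$ or the value of some needle negative. Since $\Lambda$ is compact, finitely many needles suffice for (16). A small displacement makes their times distinct and interior and preserves (16). Lemma 5.2 then contradicts the minimality. Taking $\bar w=0$ shows in particular that $E_0(\Lambda)$ is nonempty.

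For a weak minimum, choose $\delta>0$ such that the minimum holds among variations with $\|w\|_\infty\le2\delta$. Repeat the argument with $G_0(\Lambda)$, using only needles with $|\bar u|\le\delta$. ∎

## 6 Proof of the sufficient conditions

### 6.1 Two lemmas and the weak minimum

The map $w\mapsto(z_0,y(T),y)$ embeds $X$ in the Hilbert space $\mathcal H=R^n\times R^k\times L_2^k$, whose norm is $\sqrt\gamma$.

**Lemma 6.1.** *Let $M\subset\Lambda$ be nonempty and $\Omega[M]\ge a\gamma$ on $\mathcal K\cap\mathcal N$. If $w_m\in\mathcal N$ is bounded in $\mathcal H$ and $\operatorname{dist}(\Gamma'w_m,\mathcal C)\to0$, then $\Omega[M](w_m)\ge a\gamma(w_m)-o(1)$.*

**Proof.** Hoffman's lemma [17], for the subspace $Y$ and the polyhedral cone $\mathcal C$, states that $\operatorname{dist}(q,Y\cap\mathcal C)\le C\operatorname{dist}(q,\mathcal C)$ for $q\in Y$. So there are $q_m\to0$ in $Y$ with $\Gamma'w_m+q_m\in\mathcal C$.

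Then $w_m+W(q_m)\in\mathcal K\cap\mathcal N$. By (7) and Lemma 4.2, adding $W(q_m)$ changes $\gamma$ and $\Omega$ by $o(1)$. ∎

**Lemma 6.2.** *Let the sequence $w'_m$ be relatively compact in $\mathcal H$. Let $w''_m$ tend weakly to zero in $\mathcal H$, with $v''_m(t)\in H_2$ a.e. Then $\Gamma'w''\to0$ and, uniformly in $\lambda\in G_0(\Lambda)$,*

$$\gamma(w'+w'')=\gamma(w')+\int|y''|^2dt+o(1),\qquad \Omega(w'+w'')=\Omega(w')+\int(Qy'',y'')\,dt+o(1).$$

**Proof.** We have $z_0''\to0$ and $y''(T)\to0$. Also $\xi''\to0$ uniformly, since the operator $(z_0,y)\mapsto\xi$ is compact. Hence $\Gamma'w''\to0$ and $\omega(w'')\to0$.

The matrix $V$ is skew-symmetric and vanishes on $H_2$, so adding $w''$ does not change the term $(Vy,v)$ in (9). The rest of (9), like $\gamma$, is a bounded quadratic form on $\mathcal H$. Its cross terms therefore tend to zero. ∎

Choose $C_\Lambda>0$ such that $(\lambda,\Gamma(w))\le C_\Lambda\sigma(w)$ for all $\lambda\in\Lambda$. We shall prove (12) with $c=a/C_\Lambda$.

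Take a Pontryagin sequence of nonzero variations and put $\rho=\sqrt{\gamma(w)}$, so that $\rho\to0$. Passing to a subsequence, we may assume that $\sigma/\gamma$ converges to its lower limit. We may also assume that this limit is finite, since otherwise there is nothing to prove. Then (14) gives

$$\operatorname{dist}(\Gamma'w,\mathcal C)=o(\rho). \tag{19}$$

By (15), it remains to show along some subsequence that

$$\sup_{\lambda\in\Lambda}\big(\Omega[\lambda](w)+\eta[\lambda](w)\big)\ge a\rho^2-o(\rho^2). \tag{20}$$

**Proposition 6.1.** *Under the hypothesis of Theorem 3.2 ii), inequality (12) holds for every Pontryagin sequence of nonzero $w_m\in\mathcal N$ with $\int|y|^2|v|\,dt=o(\gamma)$.*

**Proof.** Here $\eta=o(\rho^2)$. Lemma 6.1, applied to $w/\rho$ with $M=G_0(\Lambda)$, gives (20). ∎

Sequences with $\|w_m\|_\infty\to0$ satisfy the condition of this proposition. This proves Theorem 3.2 ii).

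### 6.2 The $\Pi$-minimum

Now assume (11), and let the sequence in (19) lie in $\mathcal U$.

*Step 1: projection onto $H_2$.* Put $\tilde v=v_2/(1+|v_1|/r)$ and $\tilde y=\int_0^t\tilde v\,ds$. Where $v_1\neq0$, the vector $\tilde v$ is a convex combination of $v$ and $-rv_1/|v_1|$. Hence

$$\tilde v(t)\in H_2\cap(D-\hat u(t)).$$

Since $v$ is bounded, $|v-\tilde v|\le C|v_1|$. By (8),

$$\|v-\tilde v\|_1\le C\rho,\qquad \|\tilde y\|_2+|\tilde y(T)|\le C\rho. \tag{21}$$

Pass to a subsequence for which $\tilde y/\rho$ converges weakly in $L_2([0,T],H_2)$ to some $\chi$.

*Step 2: interpolation.* We claim that there are partitions $0=s_0<\dots<s_\ell=T$, depending on $m$ and with mesh tending to zero, and Lipschitz functions $\chi_m:[0,T]\to H_2$ such that

$$\chi_m\to\chi\text{ in }L_2,\qquad \rho\chi_m(s_i)=\tilde y(s_i)\text{ for all }i,\qquad \|\dot\chi_m\|_\infty\le\rho^{-1/4}. \tag{22}$$

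First fix $\ell$. By (21), for $0<i<\ell$ there is a point $s_i$ within $T/(4\ell)$ of $iT/\ell$ at which $|\tilde y|/\rho\le C\sqrt\ell$. The same bound holds at $0$ and $T$.

Choose a smooth $H_2$-valued function within $1/\ell$ of $\chi$ in $L_2$. Add to it tent functions centered at the $s_i$, so as to obtain the values $\tilde y(s_i)/\rho$. Their heights are bounded independently of $m$. So we can choose their width, independently of $m$, small enough that their supports are disjoint and their sum has $L_2$-norm at most $1/\ell$.

The resulting function is within $2/\ell$ of $\chi$ and has a Lipschitz constant $C_\ell$ independent of $m$. Now let $\ell=\ell(m)$ tend to infinity so slowly that $C_\ell\le\rho^{-1/4}$ for large $m$. This gives (22).

*Step 3: splitting.* Put $w''=(0,\tilde v-\rho\dot\chi_m)$ and $w'=w-w''$. Then

$$y''=\tilde y-\rho\chi_m,\qquad y'=(y-\tilde y)+\rho\chi_m.$$

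The function $y''$ lies in $H_2$ and vanishes at every $s_i$, and $w''/\rho$ tends weakly to zero in $\mathcal H$. The controls $v''$ are uniformly bounded and tend to zero in $L_1$.

The other part satisfies $w'\in\mathcal N$ and $\|v'\|_1\le C\rho^{3/4}$. By (21), the functions $(y-\tilde y)/\rho$ have uniformly bounded variation. Helly's theorem and (22) show that $w'/\rho$ is relatively compact in $\mathcal H$.

Lemma 6.2 therefore applies to $w'/\rho$ and $w''/\rho$. In particular, $w'$ inherits (19), and Lemma 6.1 gives $\lambda=\lambda_m\in E_a(\Lambda)$ with

$$\Omega[\lambda](w')\ge a\gamma(w')-o(\rho^2). \tag{23}$$

The cubic term depends essentially on $w''$ alone:

$$|\eta(w)-\eta(w'')|\le C\|y\|_\infty^2\|v'\|_1+C\big(\|y\|_2+\|y''\|_2\big)\Big(\int|y'|^2|v''|^2dt\Big)^{1/2}=o(\rho^2). \tag{24}$$

Indeed, by Lemma 4.1 the first term is $O(\rho^{4/3+3/4})=O(\rho^{25/12})$. In the second, the functions $|y'/\rho|^2$ are uniformly integrable, while $v''$ is bounded and tends to zero in measure.

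*Step 4: the cycles.* On each interval $[s_i,s_{i+1}]$ the function $y''$ is a cycle in $H_2$. By Step 1, (22) and the uniform continuity of $\hat u$, its velocity lies within $\delta r$ of $D-\hat u(s_i)$, where $\delta=\delta_m\to0$ does not depend on $i$.

The convex set $D-\hat u(s_i)$ contains the ball of radius $r$ about zero. Hence $v''/(1+\delta)$ belongs to this set, and so to $U-\hat u(s_i)$. Inequality (10) for the cycle $y''/(1+\delta)$ reads

$$\int_{s_i}^{s_{i+1}}\Big((Q(s_i)y'',y'')+\frac{\mathcal E(s_i)(y'',y'',v'')}{1+\delta}\Big)dt\ \ge\ a\int_{s_i}^{s_{i+1}}|y''|^2dt.$$

Sum over $i$. Since $Q$ and $\mathcal E$ are uniformly continuous, $v''$ is bounded and $\|y''\|_2\le C\rho$, we obtain

$$\int(Qy'',y'')\,dt+\eta[\lambda](w'')\ge a\int|y''|^2dt-o(\rho^2). \tag{25}$$

Add (23) and (25), and use (24) and Lemma 6.2:

$$\Omega[\lambda](w)+\eta[\lambda](w)\ge a\Big(\gamma(w')+\int|y''|^2dt\Big)-o(\rho^2)=a\rho^2-o(\rho^2).$$

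This is (20), so (12) holds. A nonzero admissible variation with $\varphi_0\le0$ has $\sigma=0<\gamma$. Hence (12) implies a strict $\Pi$-minimum, and Theorem 3.1 is proved. ∎

## 7 A strong minimum in the case of a strictly convex set $U$

In this section Assumption 2 is replaced by the following hypotheses.

- The set $U$ is compact, and $\hat u$ is a constant point of $\partial U$.
- There is a unique unit outward normal $n_*$ at $\hat u$, and $\hat u$ is the only maximizer of $(n_*,u)$ on $U$.
- $\operatorname{rank}B(t)=k$ for all $t$.

The second hypothesis holds at every boundary point of a smooth strictly convex set.

Put $N=\{v\mid(n_*,v)\le0\}$. The problem with the control set $\hat u+N\supset U$ satisfies Assumption 2 with $D=R^k$, and it has the same set $\Lambda$. The symbols $\mathcal N$, $H_2$ and $G_0(\Lambda)$ now refer to that problem.

**Theorem 7.1.** *Under these hypotheses and Assumption 3, suppose that $G_0(\Lambda)$ is nonempty and that (13) holds with some $a>0$. Then there are $\varepsilon,c>0$ such that $\sigma(w)\ge c\gamma(w)$ for every solution of (1) with $u(t)\in U$ a.e. and $\|x-\hat x\|_\infty<\varepsilon$. In particular, $(\hat x,\hat u)$ is a strict strong minimum.*

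In [1] this is deduced from the $\Pi$-minimum theorem by enclosing $U$ in polyhedra. Proposition 6.1 gives it directly.

**Proof.** Otherwise there is a sequence of nonzero variations in $\mathcal U$ with $\|z\|_\infty\to0$ and $\sigma=o(\gamma)$. Since $U$ is bounded, $\dot z=Bv+O(|z|)$. Multiply by a $C^1$ left inverse of $B$ and integrate by parts. This gives $\|y\|_\infty\to0$, and hence $\gamma\to0$.

By compactness and the uniqueness of the maximizer, for each $\delta>0$ there is $C_\delta$ such that $|v|\le\delta+C_\delta|v_1|$ on $U-\hat u$. By (8), $\|v\|_1\to0$, so the sequence is a Pontryagin sequence. By (8) and Lemma 4.1,

$$\int|y|^2|v|\,dt\le\delta\gamma+C_\delta\|y\|_\infty^2\|v_1\|_1\le\delta\gamma+CC_\delta\gamma^{7/6}.$$

Since $\delta$ is arbitrary, the left side is $o(\gamma)$. Proposition 6.1 now contradicts $\sigma=o(\gamma)$. ∎

## APPENDIX

We prove Theorem 3.2 iii). If $H_2=\{0\}$, then $G_a(\Lambda)=G_0(\Lambda)$, so assume $H_2\ne\{0\}$.

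Fix $\bar w\in\mathcal K\cap\mathcal N$, finitely many distinct times $t_j\in(0,T)$, and vectors $e_j\in H_2$. Let $\phi$ be a tent function supported on $[-1,1]$ with $\int_{-1}^1\phi^2d\tau=1$. Define $w''$ by $z_0''=0$ and

$$y''(t)=\sum_j\varepsilon^{-1/2}\phi\Big(\frac{t-t_j}{\varepsilon}\Big)e_j.$$

As $\varepsilon\to0$, $w''$ tends weakly to zero in $\mathcal H$. Lemmas 6.1 and 6.2, applied to $\bar w+w''$, give

$$\max_{\lambda\in G_0(\Lambda)}\Big\{\Omega[\lambda](\bar w)-a\gamma(\bar w)+\sum_j\big((Q[\lambda](t_j)e_j,e_j)-a|e_j|^2\big)\Big\}\ge0.$$

By continuity this holds for arbitrary times $t_j\in[0,T]$. The affine functions of $\lambda$ in braces form a convex set, as one sees by merging two lists and rescaling the $e_j$.

We use the minimax theorem [18] in the following form. If every member of a convex set of affine functions has a nonnegative maximum on a compact convex subset of $R^d$, then all of them are nonnegative at one point of that subset. Apply this to the convex hull of $G_0(\Lambda)$. At the resulting point $\lambda$,

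$$\Omega[\lambda](\bar w)\ge a\gamma(\bar w),\qquad (Q[\lambda](t)e,e)\ge a|e|^2\quad\text{for all }t\text{ and all }e\in H_2.$$

The second inequality shows that $\lambda\ne0$. Since $|\alpha|+|\beta|\le1$, normalizing $\lambda$ preserves both inequalities and yields an element of $G_a(\Lambda)$. ∎
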